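# Seven Unbounded Poisoned Points Break Five Data Sanitization Defenses

Claude

*Autonomous unpublished manuscript*

## Abstract

Data sanitization protects a learner by discarding the training points that an anomaly detector flags. Koh, Steinhardt and Liang evaded five such defenses (L2, slab, loss, k-NN and SVD) by adding 3% poisoned data. We ask how few points suffice in their model: a linear SVM without intercept, a detector fit on the poisoned training set, and $k=5$.

Suppose that features are unbounded, as word counts are, and that neither class is very small. Then seven points force a chosen prediction under all five defenses, subject to a mild non-degeneracy condition, and six points do not suffice in general. An attacker who knows the training set needs only 25 points to make the first four defenses return a chosen classifier, up to an arbitrarily small angle. The SVD defense behaves differently. For almost every set of $n$ points in $\mathbb R^d$ ($d\ge3$), $O(\sqrt{\min(n,d)})$ points give the same control under all five defenses, but some datasets require $\Omega(n)$. Finally, if norms are capped at $R$ times the clean radius and the L2 defense is run a fixed number $r$ of times, flipping a well-supported prediction takes $\Theta(nR^{-1/(r+1)})$ points, for balanced classes and large $R\le n^{r+1}$.

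## 1 Introduction

A learning system that collects its data from outside sources can be attacked through that data. The usual remedy is to fit an anomaly detector, remove the points it dislikes, and train on the rest. Koh, Steinhardt and Liang (2018) showed that this remedy can fail. With 3% poisoned data, they raised test error from 3% to 24% on Enron and from 12% to 29% on IMDB, whichever of five defenses was used.

Their attacks solve a relaxation of the attacker's problem. The original problem (their equation 3) fits the detector on all of the data, including the points it will later discard. The relaxation (their equation 4) fits the detector on clean data and requires every poisoned point to pass it. They justify this by the stability of the class centroids, reasoning that distant points get filtered. However, the centroids are computed before any filtering happens. How much stronger can an attack on the original problem be?

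We show that, with unbounded features, a constant fraction of poisoned data can be replaced by a constant number of points. Our results concern linear SVMs without intercept and use the conventions of Section 2.

1. **Seven points break all five defenses, and this is optimal.** They force a chosen label on a chosen input, provided the line through that input contains at most half of the clean points with that label (Theorem 1). Against six points, either the L2 or the k-NN defense removes every point of large norm (Theorem 4).
2. **Twenty-five points choose the classifier** under the L2, slab, loss and k-NN defenses, on every dataset with at least 500 points per class (Theorem 2). The points can be valid word counts if the target has weights of both signs.
3. **Only the SVD defense can resist this.** For almost every real dataset in dimension at least three, about $2\sqrt{\min(n,d)}$ further points handle it too (Theorem 3). On some exceptional datasets, $\Omega(n)$ points are necessary (Theorem 5).
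4. **Under a norm cap $R$,** the cost of flipping a well-supported prediction through $r$ rounds of the L2 defense scales as $nR^{-1/(r+1)}$ (Theorem 6).

The attacks use two kinds of points. A *lure* is an extremely distant point. The defender may discard it, but by then it has moved the detector so far that other poisoned points look more normal than the clean data. A *wall* is a large point that survives the filter. The SVM treats it as a hard constraint, so it ends up with zero loss.

The main difficulty in choosing the whole classifier is that each defense keeps a different subset of the clean data, and these subsets depend on the attack. For four defenses we can break this circularity. For the SVD defense it becomes a fixed-point problem, which need not have a solution.

## 2 Problem Setting and Defenses

### 2.1 General setting

The clean data consist of $n$ pairs $(x_i,y_i)$ with $y_i\in\{\pm1\}$, of which $n_y$ have label $y$. Features lie in $\mathbb R^d$, or in $\mathbb Z_{\ge0}^d$ for word counts. We call $a=yx$ the *signed vector* of a point.

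The attacker adds $m$ points. The defender runs one defense, keeps $N$ points, and minimizes

$$\frac{\lambda N}{2}\|\theta\|^2+\sum_{i\text{ kept}}(1-\theta\cdot a_i)_+ ,$$

where $\lambda>0$. As in Koh et al., a single attack must work whichever defense is run.

The minimizer $\hat\theta$ is characterized by

$$\lambda N\hat\theta=\sum_{i\text{ kept}}\alpha_ia_i,\qquad \alpha_i\in[0,1], \tag{1}$$

where $\alpha_i=1$ if $\hat\theta\cdot a_i<1$ and $\alpha_i=0$ if $\hat\theta\cdot a_i>1$. Comparison with $\theta=0$ gives $\|\hat\theta\|\le\sqrt{2/\lambda}$.

### 2.2 Data sanitization defenses

Each defense computes a score from the combined clean and poisoned data. Let $\beta_y$ be the centroid of class $y$.

- **L2:** $\|x-\beta_y\|$.
- **Slab:** $|(\beta_+-\beta_-)\cdot(x-\beta_y)|$.
- **Loss:** the hinge loss under the regularized SVM trained on all points.
- **k-NN:** the distance to the $k$-th nearest other training point.
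- **SVD:** the distance to $V$, the span of the fewest top right singular vectors of the data matrix that leave out less than 5% of its squared Frobenius norm.

Koh et al. take $k=5$ and discard 5% of each class. We make their rule precise in the presence of ties. If class $y$ has $N_y$ points in total, its quota is $q_y=\lfloor N_y/20\rfloor$, and

> a point is discarded exactly when at most $q_y$ points of its class, including itself, score at least as high.

This is the most aggressive threshold that discards at most 5%. Points of one class with equal scores are treated alike, and a point with score zero is always kept.

**Standing assumption.** In Theorems 1–3 and the appendices, each class has at least $20m$ clean points, where $m$ is the size of the attack. Thus $m\le q_y<n_y/2$, so the defender has room to discard every poisoned point.

## 3 Attack Framework

### 3.1 Walls

Large points that agree on a common direction are always fit by the SVM.

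**Lemma 1 (Walls have zero loss).** Let $w$ be a unit vector, and suppose that every poisoned point satisfies

$$w\cdot a>(n+m)\sqrt{2\lambda}+\sum_{i\text{ clean}}\|a_i\|.$$

Then the SVM trained on any subset of the data has zero loss on all poisoned points in that subset.

*Proof.* Take the inner product of (1) with $w$. This bounds $\sum_{\text{poisoned}}\alpha_i\,w\cdot a_i$ by the right side of the display. Each poisoned $\alpha_i$ is therefore less than 1, so $\hat\theta\cdot a_i\ge1$. ∎

### 3.2 Lures

Move one point in each of one or both classes to infinity, so that $\beta_y=Wu_y+O(1)$ as $W\to\infty$. Put $u_0=u_+-u_-$. For a fixed point $x$ of class $y$,

$$\begin{aligned}(\text{L2 score})^2&=\text{const}-2W\,u_y\cdot x+O(1),\\ \text{slab score}&=\text{const}-W\operatorname{sign}(u_0\cdot u_y)\,u_0\cdot x+O(1).\end{aligned}\tag{2}$$

The constants do not depend on $x$, and the second line assumes $u_0\cdot u_y\ne0$. Both defenses now rank points by a linear function that the attacker has chosen.

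## 4 Specific Attacks

### 4.1 The seven-point attack

**Theorem 1 ($k+2$ points break all five defenses).** Let $x_0\neq0$ be an input and $y_0$ a label. Suppose that at most half of the clean points of class $y_0$ lie on the line $\mathbb Rx_0$. Add $k+1$ copies of $(Tx_0,y_0)$ and one copy of $(Wx_0,y_0)$. For all sufficiently large $T$, and then all sufficiently large $W$, each of the five defenses returns a model with $y_0\hat\theta\cdot x_0>0$.

*Proof.* By Lemma 1 with $w=y_0x_0/\|x_0\|$, it suffices to show that the copies of $Tx_0$ are kept.

Their k-NN score is zero because there are $k+1$ of them. Their loss score is zero by Lemma 1.

For L2 and slab, apply (2) with $u_{y_0}=x_0/N_{y_0}$ and $u_{-y_0}=0$. Once $T\|x_0\|^2>\max_i x_0\cdot x_i$ and $W$ is large, the copies score below every clean point of their class.

For SVD, the subspace $V$ is a line for large $W$, and it converges to $\mathbb Rx_0$. The score of the copies tends to zero, while at least $n_{y_0}/2>q_{y_0}$ clean points of their class have scores bounded away from zero. ∎

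**Remark.** With integers $T$ and $W$, these points are valid word counts whenever $x_0$ is. With real features, we may take $x_0$ to be the test mean of $yx$ and $y_0=-1$, subject to the hypotheses of the theorem. The average test margin is then negative, so the test hinge loss exceeds that of the zero model. If $yx$ is also distributed symmetrically about its mean, as for Gaussian classes $\mathcal N(y\mu,\Sigma)$, the test error is at least $1/2$.

### 4.2 Choosing the classifier

Theorem 1 imposes one linear constraint on the model. An attacker who knows the clean data and $\lambda$ can determine the model's whole direction.

**Theorem 2 ($3k+10$ points control four defenses).** Let $d\ge2$, $w\ne0$ and $\eta>0$. For every clean dataset in $\mathbb R^d$, there are $3k+10$ poisoned points under which each of the L2, slab, loss and k-NN defenses returns a nonzero model within angle $\eta$ of $w$.

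If the clean features lie in $\mathbb Z_{\ge0}^d$ and $w$ has entries of both signs, the poisoned features can also be taken in $\mathbb Z^d_{\ge0}$.

**Remark.** Taking $w$ to be the negative of the clean model, with $\eta$ small, reverses every prediction of nonzero margin on a finite test set. The base errors of 2.9% and 11.9% reported for Enron and IMDB would then become about 97% and 88%. These figures follow from the theorem for the model of Section 2; we ran no experiments.

The proof is in Appendix A. Two lures fix the class centroids, so that the clean points kept by each defense can be predicted before the walls are placed. We then add one wall for each training problem that can arise. It cancels the clean gradient in its own problem and has zero loss at the solutions of the others.

### 4.3 Adding the SVD defense

A large point passes the SVD defense only if it lies near $V$. To cancel the clean gradient, we therefore need $V$ to nearly contain the sum of the kept signed vectors. But $V$ also decides which vectors are kept.

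**Theorem 3 (Controlling all five defenses).** Let $d\ge3$ and fix the labels. For Lebesgue-almost every $(x_1,\dots,x_n)\in(\mathbb R^d)^n$, the following holds. For every $w\ne0$ and $\eta>0$, there are

$$m=2\left\lceil\sqrt{\min(n,d)}\right\rceil+3k+12$$

poisoned points in $\mathbb R^d$ under which each of the five defenses returns a nonzero model within angle $\eta$ of $w$.

The proof is in Appendix B. A degree argument solves the fixed-point problem when points may be kept fractionally. For almost every dataset, a small tilt of $V$ realizes any rounding of that solution. The square root is the cost of the rounding error.

## 5 Lower Bounds

Outside Section 5.2, we assume here that clean features have norm at most 1. Call a test point $(x,y)$ with $\|x\|=1$ *$\gamma$-supported* if $yx\cdot a_i\ge\gamma>0$ for every clean point. For example, $(e_1,+1)$ is $2^{-1/2}$-supported when all $a_i$ equal $(e_1\pm e_2)/\sqrt2$, and Theorem 1 flips it.

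**Lemma 2.** Suppose that the defender keeps a set $S$ of clean points, and poisoned points whose norms sum to $P<\gamma\min(1,\lambda)|S|/2$. Then every $\gamma$-supported test point is classified correctly.

*Proof.* Either $\alpha_i=1$ throughout $S$, or some clean margin is at least 1. In the second case $\|\hat\theta\|\ge1$, so (1) gives $\sum_S\alpha_i\ge\lambda|S|-P$. In both cases $\sum_S\alpha_i\ge\min(1,\lambda)|S|-P$. Using (1) again, together with $\gamma\le1$,

$$\lambda N\,y\hat\theta\cdot x\ \ge\ \gamma\sum_S\alpha_i-P\ \ge\ \gamma\min(1,\lambda)|S|-2P>0.\qquad∎$$

In the relaxation of Koh et al., the L2 constraint is fit on clean data, so feasible points have norm at most 3. For fixed $\gamma$ and $\lambda$, flipping a supported point then takes $\Omega(n)$ points. The relaxation can thus overstate the attacker's cost by a factor of order $n$.

### 5.1 Six points are not enough

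**Theorem 4 ($k+1$ points fail).** Suppose that each class has at least $20(k+1)$ clean points. Against any attack with at most $k+1$ points, either the k-NN or the L2 defense keeps no point of norm greater than 6. If also $n\ge14(k+1)/(\gamma\min(1,\lambda))$, that defense classifies every $\gamma$-supported test point correctly.

*Proof.* Since $m\le q_y$, any point that outscores all clean points of its class is discarded.

Clean k-NN scores are at most 2. Suppose that k-NN keeps a point of norm $\rho>6$. Its $k$ nearest neighbors lie within distance 2, so they are poisoned and make up the rest of the attack. Thus all poisoned norms lie in $[\rho-2,\rho+2]$, and $\|\beta_y\|\le1+(\rho+2)/20$.

Under L2, clean scores are at most $1+\|\beta_y\|$ and poisoned scores are at least $\rho-2-\|\beta_y\|$. The latter bound is larger when $\rho>6$, so L2 discards the whole attack.

The last claim follows from Lemma 2, with $P\le6(k+1)$ and $|S|\ge0.9n$. ∎

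### 5.2 The SVD defense can require linearly many points

The next example shows that Theorem 2 cannot include the SVD defense, and that Theorem 3 cannot hold for every dataset. It uses repeated points and our rule that equal scores are treated alike.

**Theorem 5 (An unreachable orthant).** For every $d\ge21$ and $\lambda>0$, there are $c>0$ and arbitrarily large datasets in $\mathbb R^d$ with the following property. After any attack with at most $cn$ points, the model returned by the SVD defense has a negative coordinate.

*Proof.* Let $n_0$ be a large integer and put $M_j=(16d)^{d-j}n_0$. For each $j\le d$, class $+1$ contains

- $M_j$ copies of $2d\,e_j$, which we call *gate $j$*, and
- $4dM_j$ copies of $-e_j/2$, whose sum cancels that gate.

Both classes also contain equally many copies of every vector in $\{\pm1\}^d$. Choose this multiplicity proportional to $n_0$, so that these cube points form at least 99% of each class. Then $n$ is proportional to $n_0$. Take $c$ small enough that $m$ is at most 1% of either class.

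The smallest squared singular value is at most $1/21$ of the total, so $V$ is always a proper subspace. Let $\nu$ be a unit normal to it. By the Paley–Zygmund inequality, at least $3/16$ of the cube points have $|\nu\cdot x|\ge1/2$. Hence every point with score at most $1/2$ is kept. Only gates and poisoned points can score above $\sqrt d$, and together they fit within the quota. Hence every point with score above $\sqrt d$ is discarded.

Some $|\nu_j|$ is at least $1/\sqrt d$, so the set $G$ of discarded gates is nonempty. The kept cube points cancel in pairs $x,-x$. The kept clean signed vectors therefore sum to

$$\sigma=-2d\sum_{j\in G}M_je_j .$$

Let $j=\min G$. Gate $j$ has score above $1/2$, so

$$\operatorname{dist}(\sigma,V)\ \ge\ M_j/2-2d\sum_{l>j}M_l\ \ge\ M_j/4\ \ge\ n_0/4. \tag{3}$$

Suppose that $\hat\theta$ has no negative coordinate. Then $\hat\theta\cdot\sigma\le0$, so the total loss on the kept clean points is at least its value at $\theta=0$. Comparing objectives gives $\lambda N\|\hat\theta\|^2/2\le m$. For small $c$ this implies $\|\hat\theta\|<1/(2d)$, so every clean $\alpha_i$ equals 1. Kept poisoned points lie within $\sqrt d$ of $V$, and (1) yields

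$$\operatorname{dist}(\sigma,V)\le\sqrt{2\lambda Nm}+m\sqrt d .$$

For small $c$ this contradicts (3). ∎

### 5.3 Bounded features and repeated sanitization

A defender might cap the input norm, or refit the centroids after filtering. We can determine the effect of both changes up to constant factors.

**Theorem 6 (Cost under a norm cap).** Fix $r\ge1$, $\gamma$ and $\lambda$. Suppose that each class has $n/2$ clean points, and that the input domain is the ball of radius $R$ in $\mathbb R^d$. Assume $R_0\le R\le n^{r+1}$, where $R_0$ depends only on $r$. The defender runs the L2 defense $r$ times, recomputing centroids and quotas each time.

Then the fewest poisoned points that cause an error on a given $\gamma$-supported test point is $\Theta(nR^{-1/(r+1)})$. The constants depend only on $r$, $\gamma$ and $\lambda$.

*Proof.* Each class retains at least $\kappa n$ points throughout, where $\kappa=0.95^r/2$.

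*Lower bound.* Let $m=\varepsilon n$. We may assume $\varepsilon\le\kappa/20$, so that $m$ never exceeds a quota. If all current norms are at most $B$, then $\|\beta_y\|\le1+\varepsilon B/\kappa$. A kept point scores no higher than some clean point, so its norm is at most

$$1+2\|\beta_y\|\le3+2\varepsilon B/\kappa.$$

Iterating from $B=R$, the kept poisoned norms sum to $O(n(\varepsilon+\varepsilon^{r+1}R))$. Lemma 2 then forces $\varepsilon=\Omega(R^{-1/(r+1)})$.

*Upper bound.* Let $x_0$ be the test input, $y_0$ the wrong label, and $\delta=R^{-1/(r+1)}$. For $j=0,\dots,r$, add $\lceil4\delta n\rceil$ copies of $(R_jx_0,y_0)$, where $R_j=R\delta^j$. Call these copies *level $j$*. They total at most $5(r+1)\delta n$ points, which is at most $\kappa n/2$ when $R_0$ is large.

Suppose that level $j$ is present at the start of a round. Then

$$b:=\beta_{y_0}\cdot x_0\ge4\delta R_j-1\ge\delta R_j ,$$

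and the component of $\beta_{y_0}$ orthogonal to $x_0$ has norm at most 1. Each level $l>j$ scores at most $b-R_l+1$. This is less than $b-1$, since $R_l\ge1/\delta>2$. Clean points score at least $b-1$ and form at least half of the class, so all levels $l>j$ survive the round.

By induction, level $r$ survives all $r$ rounds. If $y_0\hat\theta\cdot x_0\le0$, its multipliers equal 1. Then (1) gives $\lambda N\,y_0\hat\theta\cdot x_0\ge4\delta nR_r-n=3n$, a contradiction. ∎

## 6 Related Work

### 6.1 Attacks

**Optimization-based poisoning.** Biggio et al. (2012) and Mei and Zhu (2015) cast poisoning as an optimization problem. The closest work is Koh et al. (2018), from which we take the model and three ideas: repeating a point to pass k-NN, keeping the loss of poisoned points low, and reaching a target through the optimality conditions.

**Model-targeted attacks.** Suya et al. (2021) give an attack that converges to a target model. Lu et al. (2023) compute the poisoning ratio needed to reach a target, and show that some targets need only an arbitrarily small ratio. Hoang (2024) observes that one point can manipulate undefended linear and logistic regression. These guarantees concern a learner with no filter or with a fixed feasible set. Theorems 2 and 3 handle several filters at once, each refit on the attacked data.

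**Attacks on the detector.** Rubinstein et al. (2009) poison PCA-based detectors, and Kloft and Laskov (2012) poison online centroid detectors. Steinhardt et al. (2017) shift the centroids of the L2 and slab defenses using a constant fraction of poisoned points that pass the filter. Our lures are not required to pass it.

### 6.2 Defenses

**Robust statistics.** It is classical that one outlier can move a mean arbitrarily far (Donoho and Huber, 1983), and that outliers can mask one another (Davies and Gather, 1993). Lures are an application of these facts. Our contributions are the optimal count for the five defenses, control of the resulting classifier, the separation of SVD from the other defenses, and the tradeoff under a norm cap.

**Certified defenses.** Steinhardt et al. (2017) bound the damage done by attacks confined to a feasible set. Our results are consistent with those bounds, and show how much depends on the poisoned points being confined before the detector is fit.

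## 7 Discussion

For $k=5$ and unbounded features, under the hypotheses stated above, the costs are as follows.

| Goal | Defenses | Poisoned points |
|---|---|---|
| Force one prediction | All five | 7 suffice; 6 can fail |
| Choose the classifier | L2, slab, loss, k-NN | 25 suffice on every dataset |
| Choose the classifier | All five | $O(\sqrt{\min(n,d)})$ on almost every real dataset |
| Choose the classifier | SVD | $\Omega(n)$ on some datasets |

**Limitations.** The attacks of Section 4 use very large inputs, so they do not apply to bounded pixel data. Theorems 2 and 3 also rely on exact knowledge of the training set and on exact optimization. The model they induce may have a very small norm, so they control its predictions but not its confidence.

**Strategies for stronger defenses.** Norms should be bounded before the detector is fit, and the bound should be close to the scale of the clean data. By Theorem 6, one round of L2 filtering under a cap $R$ is still broken by a poisoned fraction of order $R^{-1/2}$.

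**Open questions.** We do not know the best constant in Theorem 2, which lies between 7 and 25. We also do not know whether the square root in Theorem 3 is necessary.

## Appendix A: How can one attack control four defenses?

We prove a more flexible statement, which Appendix B also uses.

**Proposition 1.** Let $w$ be a unit vector, $\eta>0$, and $\mathcal C$ an open convex cone that meets $w^\perp$. Let $u_+,u_-$ be vectors, and put $u_0=u_+-u_-$. Suppose that

1. $w\cdot u_+>0>w\cdot u_-$, and
2. each of $u_+,u_-,u_0$ has positive inner product with every vector in $\mathcal C\cup\{u_+,u_-\}$.

Then there are $2k+7$ walls with label $+1$ and $k+1$ walls with label $-1$ for which the following holds. Add one lure to each class so that $\beta_y=Wu_y$ exactly. For all large $W$, the L2, slab, loss and k-NN defenses each return a nonzero model within angle $\eta$ of $w$. The walls have integer features in $\mathcal C$, do not depend on $W$, and can all be given arbitrarily large norms.

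*Proof.* The hypotheses survive small changes of $w$. We may therefore assume that distinct clean signed vectors have distinct inner products with $w$.

**Step 1: the walls.** Fix $z\in\mathcal C\cap w^\perp$. Since $\mathcal C$ is an open cone, it contains integer vectors $b,b'$ with $w\cdot b>0$ and $w\cdot b'\le-2w\cdot b$.

We choose, in order, a large integer $T$, vectors $z_1,\dots,z_6\in\mathcal C\cap w^\perp$, a large $L$, and a large $W$. Writing $[\cdot]$ for coordinatewise rounding, the walls are:

| Features | Label | Copies | Signed vector |
|---|---|---|---|
| $Tb$ | $+1$ | $k+1$ | $A_+$ |
| $[Tb'+Lz]$ | $-1$ | $k+1$ | $A_-$ |
| $[2Tb+L^2z_1]$ | $+1$ | $k+1$ | $A_1$ |
| $[2Tb+L^{j+1}z_j]$, $2\le j\le6$ | $+1$ | 1 each | $A_j$ |

Put $t=1/(T\,w\cdot b)$. Rounding moves a vector by at most $\sqrt d$. So for large $T$, whatever $L$ and the $z_j$ are, every wall

- lies in $\mathcal C$ and has large norm,
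- satisfies $w\cdot A\ge1/t$, and
- has features whose inner products with $u_+,u_-,u_0$ exceed those of all clean features.

The lure of class $y$ is $N_yWu_y$ minus the sum of the other features in that class. For large $W$, its signed vector also satisfies $w\cdot a\ge1/t$. In particular, Lemma 1 applies once $T$ is large.

**Step 2: the training problems.** We list six pairs $(S_j,\nu_j)$, each consisting of a kept clean set and the total number of kept points. They will not depend on the $z_j$, $L$ or $W$, provided $L$ and $W$ are large.

*Problem 1 (k-NN).* The three repeated walls score zero. The other five walls and the two lures are far from every other point, so they are discarded. Clean scores are unchanged by the attack. This determines $(S_1,\nu_1)$.

*Problems 2 and 3 (L2 and slab).* Each lure has the highest score in its class, by a factor tending to $N_y-1$. By (2), the walls score below all clean points of their class, so they are kept. The centroids are exactly $Wu_y$. For large $W$, L2 thus orders clean points by $-u_y\cdot x$ and then by $\|x\|$, while slab orders them by $-u_0\cdot x$. This determines both pairs.

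*Problem 4 (first fit of the loss defense).* All points are used.

For each problem, define

$$f_j(\theta)=\frac{\lambda\nu_j}{2}\|\theta\|^2+\sum_{i\in S_j}(1-\theta\cdot a_i)_+,\qquad s_j=\arg\min_{s\ge t}f_j(sw).$$

*Problems 5 and 6 (second fit of the loss defense).* By Lemma 1, all poisoned points are kept. Suppose that the first fit is sufficiently close to $s_4w$, as Step 4 will show. Then it orders the clean margins as $w$ does. It also gives positive loss to the same clean points as $s_4w$, except possibly those with $s_4w\cdot a_i=1$.

These exceptional points share one signed vector, so their losses are all positive or all zero. The order of the margins and the set of positive losses determine what is discarded. Hence at most two pairs can arise, and we call them $(S_5,\nu_5)$ and $(S_6,\nu_6)$.

**Step 3: choosing the $z_j$.** By optimality of $s_j$, there is a subgradient $h_j\in\partial f_j(s_jw)$ with

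$$w\cdot h_j\ge0,\qquad (s_j-t)\,w\cdot h_j=0 .$$

Put $c_j=t\,w\cdot h_j$. If $c_j\ne0$, then $s_j=t$, and so $w\cdot h_j\le\lambda(n+m)t+\sum_i\|a_i\|$. Thus $c_j\in[0,1]$ for large $T$.

Since $w\cdot A_+=1/t$, the vector $h_j-c_jA_+$ is orthogonal to $w$. Choose $M>0$ large enough that

$$z_j:=h_j-c_jA_++Mz$$

lies in $\mathcal C$ for all six $j$. Then

$$h_j=c_jA_++\frac ML A_-+L^{-(j+1)}A_j+O(1/L). \tag{4}$$

Here and below, the implied constants do not depend on $L$ or $W$.

**Step 4: the learned models.** Let $\hat\theta$ solve problem $j$, and put $\Delta=\hat\theta-s_jw$. The three walls in (4) are kept in this problem, and their coefficients lie in $[0,1]$ for large $L$.

For such a coefficient $c$, we have $(1-\hat\theta\cdot A)_+\ge c(1-s_jw\cdot A)-c\,\Delta\cdot A$. For $A_+$, the first term on the right is $c_j(1-s_j/t)=0$. For $A_-$ and $A_j$ it is $O(1/L)$, because $z$ and $z_j$ are orthogonal to $w$. By (4), the total poisoned loss at $\hat\theta$ is therefore at least

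$$-h_j\cdot\Delta-O\big((1+\|\Delta\|)/L\big).$$

At $s_jw$, every poisoned point has zero loss. Optimality of $\hat\theta$ and strong convexity of $f_j$ now give

$$0\ \ge\ h_j\cdot\Delta+\frac{\lambda\nu_j}2\|\Delta\|^2-h_j\cdot\Delta-O\big((1+\|\Delta\|)/L\big).$$

Hence $\|\Delta\|=O(L^{-1/2})$. For $j=4$, this justifies the supposition in Step 2. Since $s_j\ge t>0$, every defense returns a nonzero model within angle $\eta$ of $w$ once $L$ is large. ∎

*Proof of Theorem 2.* Suppose that $w$ has entries of both signs, and let $\mathcal C$ be the open positive orthant. Choose positive integer vectors $u_\pm$ with $w\cdot u_+>0>w\cdot u_-$, scaling $u_+$ so that $u_+-u_-$ is also positive. Proposition 1 applies and uses $3k+10$ points. If the clean features are integers and $W$ is a large integer, the lures are positive integer vectors too.

For real features and arbitrary $w$, first rotate the coordinates so that $w$ has entries of both signs. The SVM and the defenses commute with rotations. ∎

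## Appendix B: When does a line nearly contain the sum of the points closest to it?

**Proposition 2.** Let $d\ge3$. Fix the labels and integers $1\le p_y\le n_y-2$. For almost every $(a_1,\dots,a_n)$, there are a unit vector $u$ and a set $S$, omitting exactly $p_y$ points of each class $y$, such that

1. in each class, the omitted points are strictly farther from $\mathbb Ru$ than the points of $S$, and
2. with $\tau=\max_{i\in S}\operatorname{dist}(a_i,\mathbb Ru)$,
$$\operatorname{dist}\Big(\sum_{i\in S}a_i,\ \mathbb Ru\Big)<\big(\sqrt{\min(n,d)}+1\big)\,\tau .$$

Both conditions persist under small changes of $u$.

*Proof.* Let $Z$ be the set of $s\in[0,1]^n$ whose entries sum to $n_y-p_y$ over each class. Given an offset $o\in\mathbb R^d$, call $(u,s)$ an *equilibrium* if $s$ minimizes $\sum_is_i\operatorname{dist}(a_i,\mathbb Ru)^2$ over $Z$ and

$$o+\sum_is_ia_i\in\mathbb Ru .$$

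**Step 1: an equilibrium exists.** Add $\delta\|s\|^2$ to the objective. Its minimizer $s^\delta(u)$ is then unique, continuous in $u$, and unchanged by $u\mapsto-u$. Let $F(u)=o+\sum_is^\delta_i(u)a_i$.

If $F(u)\notin\mathbb Ru$ for every $u$, then $F/\|F\|$ is homotopic to the identity of the sphere by normalized linear interpolation. It therefore has degree 1. But a continuous self-map of a sphere that takes equal values at antipodes has even degree (Hatcher, 2002, Section 2.2, Exercise 14). So $F(u)\in\mathbb Ru$ for some $u$. Letting $\delta\to0$ along a convergent subsequence gives an equilibrium.

**Step 2: ties can generically be broken at will.** For almost every dataset, no two $a_i$ are linearly dependent. By compactness, the second smallest distance to any line through the origin is then at least some $\tau_0>0$.

At an equilibrium, let $\tau_y\ge\tau_0$ be the $(n_y-p_y)$-th smallest distance in class $y$. Let $I_y$ be the set of points of that class at distance exactly $\tau_y$, and put $I=I_+\cup I_-$. Outside $I$, the weight $s_i$ is 1 for closer points and 0 for farther ones.

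For $i\in I_y$, write $a_i=c_iu+\tau_y\omega_i$, where $\omega_i$ is a unit vector in $u^\perp$. The gradient of its squared distance, as $u$ moves on the sphere, is $g_i=-2c_i\tau_y\omega_i$. Fix $i_y\in I_y$. Call the equilibrium *regular* if the $|I|-2$ vectors

$$g_i-g_{i_y},\qquad i\in I_y\setminus\{i_y\},\quad y=\pm1,$$

are linearly independent. We claim that for almost every $(a,o)$, all equilibria are regular.

There are finitely many choices of $I_\pm$ and of the weights outside $I$, so fix one. The dataset is a smooth function of $u$, the two $\tau_y$, the pairs $(c_i,\omega_i)$ for $i\in I$, and the $a_i$ for $i\notin I$. These parameters form an analytic manifold, which is connected because $d\ge3$. Its dimension is

$$(d-1)+2+|I|(d-1)+(n-|I|)d=nd+d+1-|I| .$$

If $|I|>d+1$, this is less than $nd$, so such datasets form a null set.

Suppose that $|I|\le d+1$. Add as parameters the weights on $I$, ranging over the affine space of dimension $|I|-2$ given by the class sums. Add also a scalar $\xi$, and set $o=\xi u-\sum_is_ia_i$. We obtain a connected analytic manifold of dimension $nd+d$ that maps smoothly to $(a,o)\in\mathbb R^{nd+d}$.

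Regularity fails where a Gram determinant vanishes. This determinant is analytic. It is not identically zero, since each $g_i$ can be any vector in $u^\perp$ and $|I|-2\le d-1$. Its zero set is therefore null. A smooth map between manifolds of equal dimension preserves null sets, which proves the claim.

By Fubini's theorem, almost every dataset has a regular equilibrium for some offset with $\|o\|<\tau_0$. Fix one.

**Step 3: rounding.** We use pairwise rounding (Srinivasan, 2001; Ageev and Sviridenko, 2004). Each class sum is an integer, so a class with one fractional weight has at least two. Given two such weights $s_i,s_j$, add a random amount to one and subtract it from the other. Draw this amount from the two endpoints of its feasible interval, with mean zero. At least one of the two weights becomes an integer.

The interval has length at most 1, so the amount has variance at most $1/4$. The component of $a_i-a_j$ orthogonal to $u$ has norm at most $2\tau$, where $\tau=\max(\tau_+,\tau_-)$. At most $|I|-2\le\min(n,d)$ steps occur, and their errors are martingale increments. Some outcome $\hat s\in\{0,1\}^n$ therefore satisfies

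$$\operatorname{dist}\Big(\sum_i\hat s_ia_i,\ \mathbb Ru\Big)\le\|o\|+\tau\sqrt{\min(n,d)}<\big(\sqrt{\min(n,d)}+1\big)\tau .$$

Let $S$ be the support of $\hat s$. It contains a point of each $I_y$, so $\tau$ is the largest distance in $S$.

By regularity, there is a direction $v\perp u$ with $(g_i-g_{i_y})\cdot v=\hat s_{i_y}-\hat s_i$ for all $i\in I_y$ and both $y$. Move $u$ slightly in this direction. In each class, the tied points in $S$ become strictly closer than the tied points outside $S$. All other strict inequalities persist. ∎

*Proof of Theorem 3.* Put $J=\lceil\sqrt{\min(n,d)}\rceil+1$. We will add $J$ points to each class, followed by the $3k+10$ points of Proposition 1. This fixes the quotas $q_y$ in advance. Apply Proposition 2 with

$$p_+=q_+-(2k+8),\qquad p_-=q_--(k+2).$$

The standing assumption puts these numbers in the required range. After a small perturbation and possibly a sign change, $u$ is not parallel to $w$ and $u\cdot w>0$.

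**Cancelling the kept points.** Let $y^*$ be the label of a point of $S$ at distance $\tau$ from $\mathbb Ru$, and put $N=|S|+2J$. Add $J$ zero vectors with label $-y^*$. Add also $J$ copies of the point with label $y^*$ and signed vector

$$\frac1J\Big(\lambda N\zeta w-\sum_{i\in S}a_i\Big).$$

For small $\zeta>0$, this point is at distance less than $\tau$ from $\mathbb Ru$. All margins of $\zeta w$ on $S$ and on the new points are also below 1. By (1), the SVM trained on $S$ and these $2J$ points is exactly $\zeta w$.

**The other four defenses.** Regard the enlarged dataset as clean. Let $\mathcal C$ be an open circular cone around the projection of $u$ onto $w^\perp$. Take it narrow enough that its closure meets $\mathbb Ru$ only at zero, and that any two nonzero vectors in $\overline{\mathcal C}\cup\{u\}$ have positive inner product.

Choose $u_-\in\mathcal C$ with $w\cdot u_-<0$, and set $u_+=Ku$. For large $K$, Proposition 1 applies and handles the L2, slab, loss and k-NN defenses.

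**The SVD defense.** Let $X$ be the final data matrix. As $W\to\infty$,

$$W^{-2}X^\top X\ \longrightarrow\ N_+^2K^2\,uu^\top+N_-^2\,u_-u_-^\top .$$

For large $K$, the top eigenvalue of this limit exceeds 95% of its trace. So $V$ is a line converging to $\mathbb Ru'$, where the top eigenvector $u'$ tends to $u$ as $K\to\infty$. The vectors $u$ and $u_-$ are neither parallel nor orthogonal, so $u'$ is parallel to neither of them.

Before choosing the walls, fix $K$ large enough that the strict comparisons of distances above also hold for $u'$, and that $\mathbb Ru'$ meets $\overline{\mathcal C}$ only at zero. Then walls of sufficiently large norm outscore all points of the enlarged dataset. So do both lures, once $W$ is large.

In class $y$, the walls and the lure use up all but $p_y$ of the quota. The next $p_y$ scores belong to the clean points outside $S$, and all remaining scores are strictly smaller. The SVD defense thus keeps exactly $S$ and the $2J$ added points, and it returns $\zeta w$. The attack has $2J+3k+10$ points, as claimed. ∎
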